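# Lower bounds for optimizing arbitrary functions with an augmentation oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of calls needed to minimize a function over a finite set, given an augmentation oracle for its linear perturbations. For subsets of $\{0,\dots,u\}^n$ and integer-valued functions with initial optimality gap at most $R$, the deterministic oracle complexity is $nu(u+\log R)$ up to a factor $O(\log(nu)\log(nu\log R))$, provided that $R\ge (nu)^2$ and $n\ge 8\log(nu\log R)$. We also show how far a deterministic algorithm can improve on Chubanov's scaling algorithm when the dimension and the range of the objective are sufficiently large. His general bound is optimal up to a constant factor, and his bound for 0–1 vectors with at most $m$ ones is optimal up to a factor $O(\log m)$.

**Keywords** Nonlinear integer optimization · Augmentation oracle · Oracle complexity · Lower bounds

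## 1 Introduction and formulation of the main result

Let $S\subset\mathbb Q^n$ be a finite set, let $f:S\to\mathbb R$, and let $x^0\in S$ be given. We ask how many oracle calls are needed to solve

$$\min\{f(x):x\in S\}.\tag{1.1}$$

We write $OPT$ for the minimum and call $x\in S$ $\varepsilon$-approximate if $f(x)\le OPT+\varepsilon$. Throughout, $n\ge2$ and logarithms are binary. For $c\in\mathbb Q^n$, put

$$g_c(x)=f(x)+c^Tx .$$

A *call* is a pair $(x,c)$ with $x\in S$. An *augmentation oracle* answers it with some $y\in S$ such that $g_c(y)<g_c(x)$. If there is no such $y$, it declares $x$ optimal for $g_c$. An algorithm has to work with every oracle whose answers are correct, and only the calls are counted. We may assume that no call is repeated.

In the *basic model*, introduced by Chubanov [2], the point $x$ of a call must be $x^0$ or an earlier answer, and the algorithm sees neither $S$ nor the values of $f$. Some of our lower bounds hold even in the *extended model*. There $S$ is known, a call may use any $x\in S$, and each call also reveals the values of $f$ at $x$ and at the returned point.

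The scaling algorithm of [2] needs, for each $y\in S$, a vector $c_y$ such that

$$c_y^T(x-y)>0\quad\text{for all }x\in S\setminus\{y\}.\tag{1.2}$$

Let $\kappa$ bound the ratio of the largest to the smallest of the numbers in (1.2). Let $R$ bound the ratio of $f(x^0)-OPT$ to the least nonzero difference between two values of $f$. The scaling algorithm makes $O(\kappa\log(\kappa R))$ calls [2, Theorem 2.1]. For 0–1 vectors with at most $m$ ones, this gives $O(m\log(mR))$ [2, Theorem 3.1]. Condition (1.2) forces all points of $S$ to be vertices of its convex hull. Chubanov asks whether a pseudopolynomial number of calls is enough for general sets of bounded integer vectors.

Our main result determines the complexity of that case up to logarithmic factors. Consider the instances with $S\subseteq\{0,\dots,u\}^n$, $f$ integer-valued and $f(x^0)-OPT\le R$, where the integers $u\ge1$ and $R\ge2$ are given. Let $Q(n,u,R)$ be the least number of calls with which a deterministic algorithm solves all of them in the basic model.

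**Theorem 1.1** *The following bounds hold.*

(i) $Q(n,u,R)=O(nu(u+\log R))$.

(ii) *If $R\ge(nu)^2$ and $n\ge5\log(nu\log R)$, then*

$$Q(n,u,R)\ge\frac{nu\log R}{20\,\log(nu)\,\log(nu\log R)}.$$

(iii) *Let $u\ge2$ and $R\ge nu^2$. If $n\ge8\lceil\log u\rceil$, then $Q(n,u,R)=\Omega(nu^2/\log u)$. If $u\le n^a$ for a fixed $a$ and $n$ is sufficiently large, then $Q(n,u,R)=\Omega(nu^2)$.*

Thus there is a starting cost of about $nu^2$ calls, after which each binary digit of the objective costs about $nu$ calls. For $u=1$, statement (ii) shows that the scaling algorithm is nearly optimal among deterministic algorithms even on the full cube. Statement (iii) also holds for randomized algorithms.

For real-valued $f$ and a given bound $\Delta\ge f(x^0)-OPT$, a variant of the algorithm behind (i) finds an $\varepsilon$-approximate solution with $O(nu\log(\Delta/\varepsilon)+n^2u^4)$ calls. This answers Chubanov's question, with the accuracy measured relative to $\Delta$.

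The bounds of [2] do not depend on the dimension. If the dimension may be large, we obtain sharper deterministic lower bounds:

- $\Omega(m\log R/\log m)$ calls are needed for 0–1 vectors with $m\ge2$ ones, when $R\ge m^2$ (Theorem 3.1).
- $\Omega(\kappa\log R)$ calls are needed under condition (1.2), when $\kappa\ge8$ and $R\ge\kappa^2$ (Theorem 6.1). This matches the upper bound.

Earlier work on augmentation mostly concerns a known linear objective $d^Tx$. Schulz, Weismantel and Ziegler [10] reduced linear 0–1 optimization to augmentation by bit scaling. On lattice polytopes in $[0,u]^n$, bit scaling takes $O(nu\log\|d\|_\infty)$ steps; see Del Pia and Michini [3].

The closest lower bounds that we know apply to particular methods. Le Bodic et al. [8] proved an $\Omega(n\log\|d\|_\infty)$ bound for bit scaling. Deza, Pokutta and Pournin [5] proved an $\Omega(n+\log\|d\|_\infty)$ bound for geometric scaling. Recently, Deza and Pokutta [4] proved an $\Omega(n^{3/2})$ bound for maximum-ratio augmentation. One can also let the oracle return only adjacent vertices and argue with the diameter, but the diameter of a lattice polytope in $[0,u]^n$ is at most $nu$ by Kleinschmidt and Onn [7]. Our bounds go beyond $nu$ and place no restriction on the perturbations used.

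Sections 2 and 6 use resisting oracles in the sense of Nemirovsky and Yudin [9]: the instance is built while the algorithm runs. In Sect. 2 we make the algorithm carry out many binary searches. A call can advance one of them substantially, or all of them slightly. To prove (ii) for large $u$, we need far more searches than coordinates. The searches then interfere with each other, and the main task is to keep the answers consistent.

## 2 Adversary for sums of finite sets

Let $V_1,\dots,V_m\subset\mathbb Z^n$ be nonempty finite sets, let $W$ be a positive integer, and let

$$S=V_1+\dots+V_m.\tag{2.1}$$

A *decomposition* of $y\in S$ is a representation $y=v_1+\dots+v_m$ with $v_i\in V_i$. It need not be unique.

For each $i$, the adversary maintains integer *prices* $p_i(v)$ for $v\in V_i$, a set $F_i\subseteq V_i$ of *free* vectors, and nonnegative integers $L_i$ and $w_i$. Initially,

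$$p_i\equiv W,\qquad F_i=V_i,\qquad L_i=0,\qquad w_i=W.$$

Only the price of a free vector can still be lowered, and it cannot be lowered below $L_i$. With the current prices, put

$$p(y)=\min\Big\{\sum_i p_i(v_i):\ v_1+\dots+v_m\text{ is a decomposition of }y\Big\}.$$

To *record* a point $y$ means to fix $f(y):=p(y)$ for good, choose a decomposition attaining $p(y)$, and remove each of its vectors $v_i$ from $F_i$. Recording a point for the second time does nothing. The *current value* of $y$ is $f(y)$ if $y$ is recorded, and $p(y)$ otherwise.

The adversary works as follows.

**Input:** A call $(x,c)$.
**Output:** A point of $S$, or the declaration that $x$ is optimal for $g_c$.

1. Record $x$ and set $\tau:=f(x)+c^Tx$.
2. If some $y\in S$ has current value less than $\tau-c^Ty$, record $y$ and return it.
3. For each $i$, let $a_i$ be the minimum of $p_i(v)+c^Tv$ over $V_i$, attained at $z_i$. Set
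$$\sigma:=\tau-\sum_i a_i,\qquad h_i:=\Big\lfloor\frac{w_i}{m+1}\Big\rfloor,\qquad D_i:=\{v\in F_i:\ L_i+h_i+c^Tv<a_i+\sigma\}.$$
4. If, for some $i$ and $v\in D_i$, the point $y=v+\sum_{j\ne i}z_j$ is not recorded, choose one such pair $i,v$. Set $p_i(v):=L_i+h_i$ and $w_i:=h_i$, remove $v$ from $F_i$, record $y$ and return it.
5. Otherwise, for every $i$, set $F_i:=F_i\setminus D_i$, $L_i:=L_i+h_i$ and $w_i:=w_i-h_i$. Declare $x$ optimal.

The point $x$ and the returned point are always recorded, so their values can be shown to the algorithm. Prices stay in $\{0,\dots,W\}$ and never increase. The numbers $L_i$ never decrease, and the sets $F_i$ never grow.

**Lemma 2.1** *After $t$ calls:*

(i) $\min_{v\in V_i}p_i(v)=L_i+w_i$ *for every $i$.*

(ii) $\prod_i(w_i+1)\ge (W+1)^m/(m+1)^t$.

(iii) *At most $2t$ points are recorded, and $|V_i\setminus F_i|\le2t(t+1)$ for every $i$.*

*Proof* Statement (i) holds initially. Step 4 creates the price $L_i+h_i\le L_i+w_i$ and sets $w_i:=h_i$. Step 5 changes neither the prices nor $L_i+w_i$.

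For (ii), Step 4 changes one factor of the product and divides it by at most $m+1$, because $h_i+1\ge(w_i+1)/(m+1)$. Step 5 divides every factor by at most $1+1/m$. So it divides the product by at most $(1+1/m)^m\le m+1$.

For (iii), each call records at most two points, and each of them removes at most one vector from $F_i$. Step 4 removes one more vector. If Step 5 is reached, then $v\mapsto v+\sum_{j\ne i}z_j$ maps $D_i$ injectively into the set of recorded points, so $|D_i|\le2t$. In total, at most $2t+2t^2$ vectors leave $F_i$. ∎

After the last call, we finish the definition of $f$ by a *completion*. This is any sequence of the following two operations which ends with all points of $S$ recorded:

- record a point;
- choose $v\in F_i$, set $p_i(v):=L_i$, and remove $v$ from $F_i$.

**Lemma 2.2** *All answers of the adversary are correct for the function $f$ obtained by any completion.*

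*Proof* This is clear for Step 2. A point $y$ returned in Step 4 satisfies

$$g_c(y)\le L_i+h_i+c^Tv+\sum_{j\ne i}a_j<\sum_ja_j+\sigma=\tau=g_c(x).$$

Now consider a call answered in Step 5, with all quantities as in Step 3 of that call. Since prices never increase, $f(x)\ge p(x)$. Hence $\tau\ge\sum_ia_i$, that is, $\sigma\ge0$.

Let $y\in S$. If $y$ was already recorded, then $g_c(y)\ge\tau$, because Step 2 returned nothing. Otherwise, $f(y)=\sum_ip_i'(v_i)$ for some decomposition of $y$, where $p'_i$ are the prices at the later time when $y$ is recorded. Let

$$I=\{i:p_i'(v_i)\ne p_i(v_i)\}.$$

If $I$ is empty, then $f(y)\ge p(y)$, and again $g_c(y)\ge\tau$ by Step 2.

Suppose that $I$ is not empty. For $i\in I$, the vector $v_i$ was still free after the call, so $v_i\in F_i\setminus D_i$. Its new price is at least $L_i+h_i$, because Step 5 raised the lower limit to that number. Therefore

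$$p'_i(v_i)+c^Tv_i\ge a_i+\sigma\qquad(i\in I).$$

For $i\notin I$, the left-hand side is at least $a_i$. Summation gives $g_c(y)\ge\sum_ia_i+|I|\sigma\ge\tau$. ∎

**Theorem 2.1** *Let $S$ be given by (2.1), and let $T\ge0$ be an integer such that*

$$T<\frac{m\log(W+1)}{\log(m+1)}\qquad\text{and}\qquad |V_i|\ge2(T+2)^2\ \text{ for all }i.\tag{2.2}$$

*In the extended model, no deterministic algorithm minimizes all functions $f:S\to\{0,\dots,mW\}$ with at most $T$ calls. If decompositions are unique, this remains true for the functions $f(v_1+\dots+v_m)=\sum_ip_i(v_i)$ with $p_i:V_i\to\{0,\dots,W\}$.*

*Proof* Run such an algorithm against the adversary. By Lemma 2.2, the answers agree with an admissible instance. So the algorithm stops after at most $T$ calls and outputs some $x^*\in S$. Record $x^*$. By Lemma 2.1(i), and since prices never increase,

$$f(x^*)\ge\sum_j(L_j+w_j).$$

By Lemma 2.1(ii) and (2.2), there is an index $i$ with $w_i\ge1$. By Lemma 2.1(iii), at most $2T+1$ points are now recorded, and

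$$|F_i|\ge2(T+2)^2-2T(T+1)-1>2T+1 .$$

For $j\ne i$, let $z_j$ be a vector of least price in $V_j$. Then $y=v+\sum_{j\ne i}z_j$ is unrecorded for some $v\in F_i$. Set $p_i(v):=L_i$, remove $v$ from $F_i$, and record all remaining points. This completion gives

$$f(y)\le\sum_j(L_j+w_j)-w_i<f(x^*),$$

so the output is wrong.

Finally, once a point is recorded, the vectors of its chosen decomposition keep their prices. If decompositions are unique, every completion therefore gives $f(v_1+\dots+v_m)=\sum_ip_i(v_i)$ with the final prices. ∎

## 3 Lower bounds for binary and integer optimization

First we give each set $V_i$ its own coordinates. Split $n=mN$ coordinates into blocks $B_1,\dots,B_m$ of size $N$, and let

$$P=\Big\{x\in\mathbb R^n:\ x\ge\mathbf 0,\ \sum_{j\in B_i}x_j=1\ \text{ for }i=1,\dots,m\Big\}.$$

**Theorem 3.1** *Let $\lambda=m\log(W+1)/\log(m+1)$ and $N\ge2(\lambda+2)^2$. Every deterministic algorithm which minimizes linear functions with unknown coefficients in $\{0,\dots,W\}$ over the vertices of $P$ needs at least $\lambda$ calls in the worst case, even in the extended model.*

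*Proof* Let $V_i$ consist of the unit vectors $e_j$, $j\in B_i$. The sum of these sets is the vertex set of $P$, and decompositions are unique. Apply Theorem 2.1 with $T=\lceil\lambda\rceil-1$. ∎

The vertices of $P$ have exactly $m$ ones, and we can take $R=mW$. For $W\ge m\ge2$, the scaling algorithm makes $O(m\log W)$ calls. So a deterministic algorithm can improve the bound of [2, Theorem 3.1] by at most a factor $O(\log m)$. Since $P$ is in standard form with $m$ equations, the same applies to [2, Theorem 5.1] in the case where all nonzero vertex coordinates are equal.

Next we let many sets $V_i$ share the same coordinates. This proves Theorem 1.1(ii).

**Theorem 3.2** *Let $R\ge(nu)^2$, $M=nu\log R$ and $n\ge5\log M$. Every deterministic algorithm which minimizes all functions $f:\{0,\dots,u\}^n\to\{0,\dots,R\}$ needs at least*

$$\frac{M}{20\log(nu)\log M}\tag{3.1}$$

*calls in the worst case, even in the extended model.*

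*Proof* Note that $M\ge4$. Put $\ell=\lceil4\log M\rceil$, so that $8\le \ell\le5\log M\le n$. Split the coordinates into $q=\lfloor n/\ell\rfloor$ groups of size at least $\ell$. For each group, take $u$ copies of the set of all 0–1 vectors supported on that group.

The sum of these $m=qu$ sets is $\{0,\dots,u\}^n$, and

$$m\ge\frac{nu}{10\log M},\qquad m+1\le nu .$$

Let $W=\lfloor R/m\rfloor$. Then $mW\le R$ and $W+1>R/m\ge\sqrt R$. It follows that $m\log(W+1)/\log(m+1)$ is at least (3.1).

Let $T\ge0$ be an integer smaller than (3.1). Then $T\le M$, and so

$$2(T+2)^2\le M^4\le2^\ell\le|V_i|.$$

Thus (2.2) holds, and $T$ calls do not suffice. ∎

## 4 A lower bound quadratic in the width of the box

If $x$ is the midpoint of two feasible points with lower values of $f$, no perturbation makes $x$ optimal. We use this to delay the first declaration of optimality. Progress is measured by the squared norm, as in the upper bound of Dillon and Varadarajan [6] on the number of convex layers of a grid. The short vectors we need come from the usual pigeonhole proof of Siegel's lemma.

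Let $u\ge2$ and $r=\lfloor u/2\rfloor$. Let $k$ be a positive integer such that

$$\binom{\lceil n/2\rceil}{k}\ge ku.\tag{4.1}$$

A translation changes $g_c$ only by a constant, so we may work with $S=\{-r,\dots,r\}^n$ and $x^0=\mathbf 0$. The norm is Euclidean.

**Lemma 4.1** *If $x\in S$ and $\|x\|^2\le nr^2/2$, then there is an integer vector $v$ such that $x\pm v\in S$, $x^Tv=0$ and $0<\|v\|^2\le2k$.*

*Proof* The set $J=\{j:|x_j|\le r-1\}$ has at least $\lceil n/2\rceil$ elements. The sums $\sum_{j\in I}x_j$ over the $k$-element sets $I\subseteq J$ take at most $2k(r-1)+1<ku$ values. By (4.1), two distinct sets have the same sum. Let $v$ be the difference of their characteristic vectors. ∎

**Theorem 4.1** *Assume $u\ge2$ and (4.1). Consider a deterministic or randomized algorithm which makes at most $nu^2/(36k)$ calls in the basic model. There are an integer-valued $f$ on $S$ with $f(x^0)-OPT\le nu^2$ and an augmentation oracle for which the algorithm succeeds with probability at most $2^{-n}$.*

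*Proof* For $z\in\{-r,r\}^n$, define

$$f_z(x)=-\|x\|^2\quad(x\ne z),\qquad f_z(z)=-nr^2-1 .$$

The only minimizer of $f_z$ is $z$, and the initial gap is $nr^2+1\le nu^2$.

For a call $(x,c)$ with $\|x\|^2\le nr^2/2$, the oracle takes $v$ from Lemma 4.1, with its sign chosen so that $c^Tv\le0$, and returns $x+v$. Since $\|x+v\|^2=\|x\|^2+\|v\|^2$, this answer is correct for every $f_z$. We use the same answer for all $z$. Other calls are answered in any correct way.

Since $r\ge u/3$, the algorithm makes at most $nr^2/(4k)$ calls. By induction, every point known after $t$ calls has squared norm at most $2kt\le nr^2/2$. Hence the distribution of the output does not depend on $z$. One of the $2^n$ points $z$ is output with probability at most $2^{-n}$. ∎

If $k=\lceil\log u\rceil$ and $n\ge8k$, then (4.1) holds because $\binom{4k}{k}\ge4^k\ge ku$. If $u\le n^a$, then (4.1) holds with $k=\lceil a\rceil+1$ for all sufficiently large $n$. This proves Theorem 1.1(iii).

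## 5 An algorithm for bounded integer vectors

In this section, $S$ is an arbitrary subset of $\{0,\dots,u\}^n$, and we use the basic model. We first find a point which is optimal for some perturbation of $f$. Then we remove the perturbation one coefficient at a time.

The first part is a form of the concave–convex procedure [11]. In the second part, each coordinate accounts for at most $u$ moves, as in the path bounds of Kleinschmidt and Onn [7] and Chubanov [1].

**Lemma 5.1** *Given $b\in\mathbb Q^n$, a rational $\delta>0$ and a known point $y\in S$, one can find a point $x\in S$ which minimizes $g_{b-\delta x}$ with at most*

$$nu^2+\frac{2\,(g_b(y)-\min_Sg_b)}{\delta}+1$$

*calls.*

*Proof* Start with $x:=y$. Make the call $(x,b-\delta x)$ and replace $x$ by the answer, until $x$ is declared optimal. Put $\psi(x)=g_b(x)-\frac\delta2\|x\|^2$. An answer $x'$ satisfies $g_b(x')<g_b(x)+\delta x^T(x'-x)$, which is equivalent to

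$$\psi(x')<\psi(x)-\tfrac\delta2\|x'-x\|^2 .$$

So each replacement decreases $\psi$ by more than $\delta/2$. The total decrease is at most $g_b(y)-\min_Sg_b+\delta nu^2/2$. ∎

For integer-valued $f$, we use the following algorithm.

**Input:** $x^0\in S$ and an integer $R\ge\max\{2,f(x^0)-OPT\}$.
**Output:** An optimal solution of (1.1).

1. Find $x$ by Lemma 5.1 with $y=x^0$, $b=\mathbf 0$ and $\delta=R$. Set $c:=-Rx$.
2. If $c=\mathbf 0$, return $x$. Otherwise, let $i$ be the least index with $c_i<0$.
3. Find by bisection the largest integer $s\in[0,-c_i]$ such that $x$ minimizes $g_{c+se_i}$. Set $c_i:=c_i+s$.
4. If $c_i<0$, set $c_i:=c_i+1$ and keep replacing $x$ by the answer to the call $(x,c)$ until $x$ is optimal for $g_c$.
5. Go to Step 2.

**Theorem 5.1** *If $f$ is integer-valued, the algorithm solves (1.1) with $O(nu(u+\log R))$ calls.*

*Proof* Step 1 makes at most $nu^2+3$ calls. At Step 2, the vector $c$ is always integral with entries in $[-uR,0]$, and $x$ minimizes $g_c$. Hence the output is optimal.

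The real numbers $s$ for which $x$ minimizes $g_{c+se_i}$ form an interval containing $0$. One call tests membership in this interval, so Step 3 takes $O(\log(uR))$ calls.

Suppose that Step 4 changes $c$ into $c'=c+e_i$ and $x$ into $x'$. By the choice of $s$, it makes at least one replacement. Each replacement decreases the integer-valued function $g_{c'}$ by at least one, while

$$g_{c'}(x)-g_{c'}(x')=g_c(x)-g_c(x')+x_i-x_i'\le x_i-x_i' .$$

So the number of replacements lies between $1$ and $x_i-x'_i$. For each $i$, there are therefore at most $u$ replacements and at most $u+1$ repetitions of Steps 3 and 4. The total is $O(nu^2+nu\log(uR))$ calls, which is the stated bound. ∎

This completes the proof of Theorem 1.1.

*Remark.* The term $nu^2$ pays only for Step 1. If $x^0$ is a corner of the box, reflect the coordinates so that $x^0=(u,\dots,u)$. Then $x^0$ minimizes $g_c$ for $c=(-R,\dots,-R)$, and $O(nu\log R)$ calls suffice. Such a start is available in the setting of Theorem 3.2. So that theorem is tight up to its denominator, and Theorem 4.1 depends on the restricted access of the basic model.

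**Theorem 5.2** *Let $f$ be real-valued, and let rationals $\Delta\ge f(x^0)-OPT$ and $0<\varepsilon\le\Delta/2$ be given. An $\varepsilon$-approximate solution can be found with $O(nu\log(\Delta/\varepsilon)+n^2u^4)$ calls.*

*Proof* Put $h=2\varepsilon$, $\delta=\varepsilon/(nu^2)$ and $K=h\lceil\Delta/h\rceil$. Then

$$|\delta x^T(y-z)|\le\varepsilon\quad\text{for all }x,y,z\in S.\tag{5.1}$$

Change the algorithm as follows.

- In Step 1, apply Lemma 5.1 with $K+\delta$ in place of $R$, and set $c:=-Kx$.
- In Step 3, take the largest multiple $s$ of $h$ in $[0,-c_i]$ such that $x$ minimizes $g_{c+se_i-\delta x}$.
- In Step 4, if $c_i<0$, set $c_i:=\min\{c_i+2h,0\}$ and obtain the new $x$ from Lemma 5.1 with $y=x$, $b=c$ and $\delta$.

At Step 2, the entries of $c$ are now multiples of $h$, and $x$ minimizes $g_{c-\delta x}$. By (5.1), $x$ is $\varepsilon$-approximate for $g_c$. This proves that the output is correct.

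Step 1 takes at most $nu^2+3$ calls, and Step 3 takes $O(\log(u\Delta/\varepsilon))$. In Step 4, the old point is within $\varepsilon+2hu$ of the minimum of the new $g_c$. So this step takes $O(nu^3)$ calls.

We claim that $x_i$ decreases whenever Step 4 changes $c$ into $c'=c+2he_i$. Before the step, $x$ minimizes $G=g_{c-\delta x}$, but some $z\in S$ satisfies

$$G(z)+hz_i<G(x)+hx_i .$$

Hence $z_i\le x_i-1$. Every $y\in S$ with $y_i\ge x_i$ then satisfies

$$G(y)+2hy_i\ge G(x)+2hx_i>G(z)+2hz_i+h .$$

By (5.1), $g_{c'}(y)-g_{c'}(z)>h-\varepsilon=\varepsilon$. So $y$ cannot be the new point, which proves the claim.

If Step 4 increases $c_i$ by less than $2h$, then $c_i$ becomes zero. Thus Steps 3 and 4 are repeated $O(u)$ times for each $i$, and the bound follows. ∎

## 6 Lower bound for vertex sets of polytopes

We return to condition (1.2). When the points of $S$ may have arbitrary rational coordinates, a different adversary loses no logarithmic factor.

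**Theorem 6.1** *Let $\kappa\ge8$ and $R\ge\kappa^2$ be integers, $T=\lfloor\frac{\kappa}{16}\log R\rfloor$ and $n\ge2T+3$. Consider the instances in $\mathbb Q^n$ with $f(x)=x_1$ and $x^0=e_1$ such that:*

- *the vectors $c_y=-y$ satisfy $1/\kappa\le c_y^T(x-y)\le1$ for all distinct $x,y\in S$;*
- *$f(x^0)-OPT\le1$, and distinct values of $f$ differ by more than $1/R$.*

*In the basic model, no deterministic algorithm solves all these instances with at most $T$ calls.*

*Proof* Put $\theta=4/\kappa\le1/2$ and $\rho=1-\theta$. We build $S$ from $\{x^0\}$ by adding children. A *child* of a point $x$ is a point

$$y=\rho x+v\qquad\text{with}\qquad1-\theta/2\le\|y\|^2\le1,$$

where $v$ is rational and orthogonal to all points built so far and to the vectors $c$ of all calls made so far, including the current call. There will be at most $2T+2<n$ orthogonality conditions. Also $\|\rho x\|^2\le\rho^2<1-\theta/2$. So a rational multiple of a nonzero rational solution of these conditions gives such a $v$.

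Answer a call $(x,c)$ by the first applicable rule:

1. If a point built so far has a smaller value of $g_c$ than $x$, return it.
2. If $g_c(x)>0$, build a child of $x$ and return it.
3. Declare $x$ optimal.

Every child $y$ built during or after this call, with parent $z$, satisfies

$$g_c(y)=\rho\, g_c(z),\tag{6.1}$$

because its vector $v$ is orthogonal to $e_1$ and $c$. This justifies rule 2. Under rule 3, we have $g_c(x)\le0$, and $g_c(z)\ge g_c(x)$ for all existing points $z$. By (6.1) and induction, every later point $y$ satisfies $g_c(y)\ge\rho g_c(x)\ge g_c(x)$. So the declaration remains correct.

Run the algorithm for at most $T$ calls. Then add a child of a point with the least value of $f$. If the algorithm has output a point $x^*$, choose $v$ orthogonal to $x^*$ as well. The new point is the unique minimizer and differs from $x^*$. It remains to check that the instance is admissible.

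For every child, $\|v\|^2\ge1-\theta/2-\rho^2\ge\theta$. Since $v$ is orthogonal to all earlier points, distinct points of $S$ have squared distance at least $\theta$. Hence

$$c_y^T(x-y)=\tfrac12\big(\|x-y\|^2+\|y\|^2-\|x\|^2\big)\ge\theta/4=1/\kappa .$$

By induction, all inner products of points of $S$ are nonnegative. Therefore $c_y^T(x-y)=\|y\|^2-x^Ty\le1$.

The values of $f$ are among $1,\rho,\dots,\rho^{T+1}$, so the initial gap is at most one. Since $\rho\ge4^{-\theta}$ for $0\le\theta\le1/2$, distinct values differ by at least

$$\theta\rho^T\ge\frac4\kappa\,2^{-8T/\kappa}\ge\frac{4}{\kappa\sqrt R}>\frac1R .\qquad∎$$

The scaling algorithm solves these instances with $O(\kappa\log R)$ calls. Thus, as a dimension-independent bound for deterministic algorithms, [2, Theorem 2.1] is optimal up to a constant factor when $R\ge\kappa^2$.

## 7 Conclusions

Under the conditions of Theorem 1.1, the deterministic complexity of minimizing an integer-valued function over a subset of $\{0,\dots,u\}^n$ is $nu(u+\log R)$ up to logarithmic factors. In sufficiently high dimension, no deterministic algorithm improves the general bound of the scaling algorithm by more than a constant factor, or its binary bound by more than $O(\log m)$.

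We have not determined whether the logarithmic denominators in Theorems 3.1 and 3.2 can be removed. Our lower bounds involving $\log R$ are proved only for deterministic algorithms. They also leave open whether the bound of [2, Theorem 5.1] must grow linearly with the ratio of the largest to the smallest nonzero vertex coordinate.
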